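# THE DETERMINISTIC COMPLEXITY OF MINIMIZING PSEUDOCONVEX EXTENDED CONIC FUNCTIONS TO HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

An extended conic function is a $C^1$ function of a strictly convex quadratic and of $m$ linear forms, with a positive derivative with respect to the quadratic. We describe a deterministic method which minimizes every pseudoconvex function of this kind from gradient directions, without knowing the quadratic, the forms or the outer function. Let the quadratic have $n$ variables and condition number at most $\kappa$, where $\kappa\ge2$. In exact arithmetic, the method reaches the relative accuracy $r/R$ after
$$O\big(m\ln(mR/r)+\min\{n,\ m\sqrt\kappa\,\ln(m\kappa R/r)\}\big)$$
evaluations. For $R/r\ge(2m\kappa)^{10}$, no deterministic method is better by more than a constant factor, even if it is given the forms and the derivatives of the outer function. If the spectrum lies in a union of intervals of lengths at least $1/\kappa$, then $\sqrt\kappa$ is replaced by the reciprocal of the asymptotic conjugate gradient rate, and the bound remains optimal in high dimension.

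## 1. INTRODUCTION

Let the objective function be

$$F(x)=\varphi\big(q(x),C^Tx\big),\qquad q(x)=\tfrac12x^TGx+b^Tx,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $G$ is symmetric positive definite, $C$ is an $n\times m$ matrix with $m\ge1$, and $\varphi$ is continuously differentiable. The gradient of $F$ is

$$g(x)=\sigma(x)\tilde g(x)+C\tau(x),\qquad \tilde g(x)=Gx+b, \tag{1.2}$$

where $\sigma$ and $\tau$ are the partial derivatives of $\varphi$. We require $\sigma(x)>0$ everywhere.

For $m=1$, these are the extended conic functions of Lukšan [13], which generalize the conic functions of Davidon [2]. The variable metric methods of [13] minimize them in about $n$ steps in the regular case. They need the values $\sigma(x)$ and $\tau(x)$ and at least one perfect line search. Further finite methods are given in [14], and methods for functions of $q$ alone in [1].

The aim of this line of work is to extend the efficiency of the conjugate gradient method beyond quadratic functions. For large $n$, that efficiency comes from a rate of convergence which depends only on the spectrum of $G$. We ask whether such a rate survives an arbitrary unknown outer function, and what it is.

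We assume that $F$ is *pseudoconvex*, that is, $F(x')<F(x)$ implies $g(x)^T(x'-x)<0$. This takes the place of the assumption of a unique critical point made in [13]. Numbers $R\ge2r>0$ are given, and $F$ has a minimizer $x^*$ with $\|x^*\|\le R$. A point $x$ is an *$r$-solution* if

$$F(x)\le\max\{F(x'):\|x'-x^*\|\le r\}.$$

This standard criterion (cf. [16, Section 3.2]) does not depend on the scaling of $F$. If $F$ has the Lipschitz constant $M$, it gives $F(x)-F(x^*)\le Mr$. If $x$ is not an $r$-solution, pseudoconvexity yields

$$g(x)\ne0,\qquad g(x)^T(x-x^*)\ge r\|g(x)\|. \tag{1.3}$$

We count evaluations until one of the evaluated points is an $r$-solution. Arithmetic is exact and is not counted.

Let $\kappa\ge2$, and let the spectrum of $G$ lie in a set $\Lambda\subset[1,\kappa]$ which is a union of disjoint closed intervals of lengths at least $1/\kappa$. Let $\gamma$ be the least number such that

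$$|\pi(0)|\le e^{\gamma\deg\pi}\max_\Lambda|\pi| \tag{1.4}$$

for all nonzero real polynomials $\pi$. Then $e^{-\gamma}$ is the asymptotic convergence factor of the conjugate gradient method on $\Lambda$ (see [4]). For $\Lambda=[1,\kappa]$ we have $\gamma=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, which lies between $2/\sqrt\kappa$ and $3/\sqrt\kappa$. Hence $\gamma\ge2/\sqrt\kappa$ in all cases.

Our result is that, for $m\le n$ and $R/r\ge(2m\kappa)^{10}$, the worst-case number of evaluations of the best deterministic method is

$$\Theta\Big(m\ln\frac Rr+\min\Big\{n,\ \frac m\gamma\ln\frac Rr\Big\}\Big), \tag{1.5}$$

provided that $\Lambda$ is an interval or $n$ is sufficiently large. All implied constants in this paper are absolute. The upper bound holds for all $n$ and $\Lambda$, and it is attained by one method which is given only $R$, $r$ and gradient directions. The lower bound holds for convex functions, and for methods which are also given $C$, $F(x)$, $\sigma(x)$ and $\tau(x)$. Thus this additional information is worth at most a constant factor.

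To our knowledge, the best earlier bounds which count all evaluations and are uniform in $\varphi$ are the general ones: $O(n\ln(R/r))$ for cutting plane methods and $O(R^2/r^2)$ for normalized gradient steps [15, 16]. Cutting planes in a few variables have been combined with accelerated steps in the remaining ones [7], but with a known splitting of the variables and with smoothness constants of $F$ itself. Such constants also govern the spectrum-dependent bounds of [11, 12] and the optimal smooth bounds of [17]. They are unbounded in the class (1.1).

Section 2 shows how to recover $\sigma$ from gradients, up to errors of rank $O(m)$. Section 3 contains the method and the upper bound. Section 4 proves the lower bound. Section 5 treats outlying eigenvalues and conic functions. We denote by $U$ the range of $C$ and by $P_X$ the orthogonal projector onto a subspace $X$.

## 2. DETERMINATION OF THE SCALING FACTORS

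Let $\bar x=(x+x')/2$. Since $\tilde g$ is affine, (1.2) gives

$$\frac{g(x)}{\sigma(x)}+\frac{g(x')}{\sigma(x')}-\frac{2g(\bar x)}{\sigma(\bar x)}\in U. \tag{2.1}$$

Three collinear gradients are used in [13] to determine the linear form. Here neither $U$ nor the coefficients in (2.1) are known.

We maintain a subspace $J$, initially $\{0\}$, and define an estimate $\rho(x,x')$ of $\sigma(x')/\sigma(x)$ as follows.

- If $g(x),g(x'),g(\bar x)$ are linearly independent modulo $J$, add them to $J$ and set $\rho=1$.
- Otherwise take a nontrivial relation $\alpha g(x)+\alpha'g(x')+\alpha''g(\bar x)\in J$. Set $\rho=\alpha/\alpha'$ if $\alpha\alpha'>0$, and $\rho=1$ if not.

Consider a finite sequence of such computations, and let $U_1=U+J$, with the final $J$. We call a pair $x,x'$ *regular* if $\tilde g(x)$ and $\tilde g(x')$ are linearly independent modulo $U_1$.

**Lemma 2.1.** We have $\dim U_1\le3m$. Every estimate computed for a regular pair equals $\sigma(x')/\sigma(x)$.

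**Proof.** When $J$ is enlarged, the vector (2.1) belongs to the new $J$ but not to the old one. So $\dim J$ grows by three and $\dim(U\cap J)$ by at least one. This happens at most $m$ times, and $\dim U_1\le m+2m$.

For a regular pair the first case cannot occur, since it would give $\tilde g(x)\in U_1$. In the second case,
$$\big(\alpha\sigma(x)+\tfrac12\alpha''\sigma(\bar x)\big)\tilde g(x)+\big(\alpha'\sigma(x')+\tfrac12\alpha''\sigma(\bar x)\big)\tilde g(x')\in U_1 .$$
Both coefficients vanish. The relation is nontrivial, so $\alpha\sigma(x)=\alpha'\sigma(x')\ne0$. □

Irregular pairs cannot always be recognized, and one wrong ratio in a chain of comparisons spoils all later values. We therefore compare along the edges of an expander, a device familiar from fault-tolerant networks [5].

We use the following fact ([6]; [10, Theorems 2.4 and 8.2]). For every $k$ there is an explicit multigraph on $k^2$ vertices, with degrees at most 8, such that at least $|S|/3$ edges leave each set $S$ of at most $k^2/2$ vertices.

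**Algorithm 2.1.** A positive integer $T$ is given. At most $3T$ successive requests are answered.

*Step 1:* Take such a graph with between $9T$ and $36T$ vertices and delete its loops. Assign to the vertices points $a_i$ with $\|a_i\|\le r$, any $n+1$ or fewer of which are affinely independent. Points on a moment curve will do.

*Step 2:* Compute $\rho(a_i,a_j)$ for each edge $(i,j)$. Find numbers $\theta_i$ minimizing
$$\sum_{(i,j)}|\theta_j-\theta_i-\ln\rho(a_i,a_j)| .$$

*Step 3:* For each request $x$, take three vertices not used for earlier requests. Let $s$ be the median of the three numbers $e^{\theta_i}\rho(a_i,x)$. Return $h(x)=g(x)/s$.

**Theorem 2.1.** Algorithm 2.1 uses $O(T)$ gradient evaluations, and each $h(x)$ is a positive multiple of $g(x)$. For every sequence of requests, which may depend on earlier answers, there are a number $\beta>0$ and a subspace $V\supset U$ of dimension at most $p=776m$ such that

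$$\beta h(x)-Gx\in V\quad\text{for all requests }x. \tag{2.2}$$

**Proof.** The first sentence is clear. If $n<6m+3$, take $V=\mathbb R^n$. Let $n\ge6m+3$.

(a) There are at most $3m+1\le4m$ disjoint irregular pairs among the points $a_i$. Indeed, the map $(x,\xi)\mapsto Gx+\xi b$ from $\mathbb R^{n+1}$ onto $\mathbb R^n/U_1$ has a kernel of dimension at most $3m+1$. An irregular pair gives a nonzero combination of $(a_i,1)$ and $(a_j,1)$ in this kernel. The combinations from $3m+2$ disjoint pairs would be linearly independent, because $6m+4\le n+1$.

The endpoints of a maximal family of disjoint irregular edges meet all irregular edges. Hence there are at most $64m$ irregular edges.

(b) Put $d_i=\theta_i-\ln\sigma(a_i)$, and let $\ln\beta$ be a median of these numbers. By Lemma 2.1, a regular edge contributes $|d_j-d_i|$ to the sum in Step 2.

Let $S=\{i:d_i>\ln\beta\}$, and decrease $\theta_i$ on $S$ by a small $\varepsilon>0$. The term of each regular edge leaving $S$ decreases by $\varepsilon$. The term of each irregular one increases by at most $\varepsilon$. By minimality, at most $128m$ edges leave $S$, so $|S|\le384m$. The same argument applies to $\{i:d_i<\ln\beta\}$. Therefore $e^{\theta_i}=\beta\sigma(a_i)$ with at most $768m$ exceptions.

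(c) Call a request exceptional if its three vertices include one of these exceptions or an irregular pair. There are at most $772m$ such requests. Let $V$ be spanned by $U_1$, by $b$ and by the vectors $\tilde g(x)$ at the exceptional requests. Then $\dim V\le776m$.

If $\tilde g(x)\in V$, then both $h(x)$ and $Gx$ lie in $V$, and (2.2) holds. Otherwise the request is not exceptional. Modulo $U_1$, the vector $\tilde g(x)$ is then nonzero, and the three vectors $\tilde g(a_i)$ are pairwise independent. So at least two of the pairs $a_i,x$ are regular. Hence $s=\beta\sigma(x)$, and (2.2) follows from (1.2). □

## 3. A METHOD WITH THE OPTIMAL RATE

The method builds a subspace from residuals, as the conjugate gradient method does. Our products with $G$ are correct only modulo the unknown subspace $V$, so the usual recurrences are not available. The next lemma replaces them. Its proof counts the zeros of a perturbation determinant, a technique used for eigenvalue estimates in [3].

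**Lemma 3.1.** Let $e_1,\dots,e_t$ be orthonormal, $t\ge1$, and let $X_s=\operatorname{span}\{e_1,\dots,e_s\}$, $X_0=\{0\}$. Let $V'$ be a subspace of dimension at most $p'$, and let $B\ge1$. Suppose that for each $s\le t$ there are $x_s,d_s\in X_{s-1}$ with

$$Gx_s-e_s-d_s\in V',\qquad\|x_s\|\le B,\qquad\|d_s\|\le\frac1{2\sqrt t}. \tag{3.1}$$

Then $t\gamma\le2+p'\ln(5\kappa^3t^3B)$.

**Proof.** (a) The vectors $e_j+d_j$, $j\le s$, form a basis of $X_s$. Define an $n\times n$ matrix $N$ by $N(e_s+d_s)=x_s$ and by $N=0$ on $X_t^\perp$. Then $NX_s\subset X_{s-1}$, so $N$ is nilpotent on $X_t$.

The matrix with columns $d_s$ has norm at most $1/2$. Hence the matrix with columns $e_s+d_s$ has all singular values at least $1/2$, and $\|N\|\le2\sqrt tB$.

Put $E=GN-P_{X_t}$. By (3.1), its range lies in $V'$. Moreover, $\|E\|\le3\kappa\sqrt tB$.

(b) Consider the rational function of a complex variable
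$$f(\lambda)=\det\big(I-\lambda(G-\lambda I)^{-1}E\big)=\frac{\det\big(I-\lambda G^{-1}(I+E)\big)}{\det(I-\lambda G^{-1})}.$$
Its poles lie in $\Lambda$, and $f(0)=1$. The matrix $G^{-1}(I+E)$ coincides with $N$ on $X_t$, so zero is its eigenvalue of algebraic multiplicity at least $t$. The numerator therefore has degree at most $n-t$, and $f(\lambda)=O(|\lambda|^{-t})$ at infinity.

Let $\Gamma$ be the set of complex points at distance $1/(\kappa t^2)$ from $\Lambda$. Since $E$ has rank at most $p'$,
$$|f(\lambda)|\le\big(1+|\lambda|\kappa t^2\|E\|\big)^{p'}\le(5\kappa^3t^3B)^{p'}\qquad\text{on }\Gamma .$$

(c) Let $\pi$ be a polynomial of degree $d\ge1$. Bernstein's inequality for ellipses states that
$$|\pi(w)|\le e^{d\operatorname{arcosh}a}\max_{[-1,1]}|\pi|,\qquad a=\tfrac12\big(|w-1|+|w+1|\big).$$
If $w$ is within $\delta$ of $[-1,1]$, then $a\le1+\delta$ and $\operatorname{arcosh}a\le\sqrt{2\delta}$. After rescaling a component of $\Lambda$ to $[-1,1]$, we may take $\delta=2/t^2$. Thus $|\pi|\le e^{2d/t}\max_\Lambda|\pi|$ on $\Gamma$.

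The function $f^d\pi^t$ is holomorphic off $\Lambda$, including at infinity. The maximum principle gives
$$|\pi(0)|^t\le(5\kappa^3t^3B)^{p'd}\,e^{2d}\,\max_\Lambda|\pi|^t .$$
This holds for every such $\pi$, so the assertion follows from the definition (1.4). □

We now describe one iteration of a run consisting of $T$ iterations. The vectors $h(\cdot)$ are supplied by Algorithm 2.1. The state consists of:

- subspaces $W\subset X$, where $W$ collects the vectors of $V$ found so far;
- a convex body $K\subset W$, which localizes $P_Wx^*$;
- a linear map $L:X\to\mathbb R^n$, which models $G$.

Whenever $X$ is enlarged by a unit vector $\hat e\perp X$, we extend $L$ by

$$L\hat e=h(r\hat e)/r. \tag{3.2}$$

Let $y$ be the centre of gravity of $K$. Put $Z=X\cap W^\perp$ and $D=3\sqrt TR$. Find $z\in Z$ and $\nu\ge0$ such that

$$P_ZL(y+z)=-\nu z,\qquad\|z\|\le D,\qquad\nu(D-\|z\|)=0. \tag{3.3}$$

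They exist by Brouwer's theorem, applied to the map which sends $z$ to the projection of $z-P_ZL(y+z)$ onto the ball of radius $D$ in $Z$.

Let $v$ maximize $\|P_{W^\perp}Lv\|$ subject to $v\in X$, $\|v\|\le r/2$. Compute

$$\begin{gathered}x=y+z,\qquad h_\pm=h(x\pm v),\qquad u_\pm=h_\pm-L(x\pm v),\\ e=P_{X^\perp}Lx,\qquad w=\tfrac12P_W(h_++h_-),\qquad\mu=\tfrac12(\|h_+\|+\|h_-\|).\end{gathered} \tag{3.4}$$

We use the test

$$\|e\|\le\frac{r\mu}{4R}+2\sqrt T\,\nu\|z\|. \tag{3.5}$$

Multiplying all vectors $h$ by one positive number changes neither the points nor this test. In the analysis we therefore take $\beta=1$ in (2.2). By (3.2), we then have $Lx'-Gx'\in V$ for all $x'\in X$, and consequently $u_\pm\in V$.

**Lemma 3.2.** Suppose that $W\subset V$, that $u_+,u_-\in W$, and that neither of the points $x\pm v$ is an $r$-solution.

(i) If (3.5) holds, then $w\ne0$ and $w^T(y-x^*)\ge r\|w\|/4$.

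(ii) If (3.5) fails and $\dim X>p$, then
$$Gx-e+\nu z\in V,\qquad\|e\|>\frac{r^2}{8R},\qquad\nu\|z\|<\frac{\|e\|}{2\sqrt T}.$$

**Proof.** By (3.3), $P_{W^\perp}Lx=e-\nu z$. Since $u_\pm\in W$, we get $\frac12(h_++h_-)=w-\nu z+e$.

(i) By (1.3) and $\|v\|\le r/2$, we have $\mu>0$ and $h_\pm^T(x-x^*)\ge r\|h_\pm\|/2$. Average these two inequalities, and use $w\perp z$, $z\perp y$ and $e\perp x$. This gives
$$w^T(y-x^*)\ge\frac{r\mu}2+\nu\big(\|z\|^2-z^Tx^*\big)+e^Tx^*\ge\frac{r\mu}2+2\sqrt TR\,\nu\|z\|-R\|e\|,$$
because $\|z\|=D$ when $\nu>0$. By (3.5), the right side is at least $r\mu/4>0$. Finally, $\mu\ge\|w\|$.

(ii) The first assertion follows from $Lx-Gx\in V$ and $W\subset V$. Since $\dim X>p$, there is $v_0\in X\cap V^\perp$ of norm $r/2$. It satisfies
$$v_0^TP_{W^\perp}Lv_0=v_0^TGv_0\ge\|v_0\|^2 .$$
By the choice of $v$,
$$\mu\ge\tfrac12\|P_{W^\perp}(h_+-h_-)\|=\|P_{W^\perp}Lv\|\ge r/2 .$$
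The remaining assertions now follow from the failure of (3.5). □

**Algorithm 3.1.** The numbers $R$ and $r$ are given.

*Step 1:* Set $T:=1$.

*Step 2:* Start Algorithm 2.1 afresh with the parameter $T$. Set $W:=X:=K:=\{0\}$.

*Step 3:* Perform $T$ iterations. In each of them compute (3.3) and (3.4), and carry out the first applicable operation below.

- (a) If one of $u_\pm$, say $u$, is not in $W$, let $\hat u$ be the normalized vector $P_{W^\perp}u$. Add $\hat u$ to $W$ and set $K:=K+[-2R,2R]\hat u$. If $u\notin X$, add $u$ to $X$ and extend $L$ by (3.2).
- (b) If (3.5) holds, set $K:=\{y'\in K:w^T(y'-y)\le0\}$.
- (c) Otherwise add $e$ to $X$ and extend $L$ by (3.2).

*Step 4:* Set $T:=2T$ and go to Step 2.

**Theorem 3.1.** Let $F$ be a pseudoconvex function (1.1) with $\sigma>0$, with the spectrum of $G$ in $\Lambda$, and with a minimizer of norm at most $R$, where $R\ge2r$. Then Algorithm 3.1 evaluates the gradient at an $r$-solution within its first

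$$O\Big(m\ln\frac{mR}r+\min\Big\{n,\ \frac m\gamma\ln\frac{m\kappa R}r\Big\}\Big) \tag{3.6}$$

evaluations.

**Proof.** An iteration makes at most three requests, so a run with the parameter $T$ costs $O(T)$ evaluations. Since $T$ is doubled, it suffices to bound $T$ by (3.6) for a run which evaluates no $r$-solution. Let $V$ be the subspace given by Theorem 2.1 for this run.

(a) Since $u_\pm\in V$, we always have $W\subset V$. Operation (a) therefore occurs at most $p$ times.

(b) Let $k=\dim W$ and consider $\operatorname{vol}_k(K)/(4R)^k$, which is initially 1. Operation (a) does not change it. By Grünbaum's theorem [8], a half-space with the centre of gravity of a convex body on its boundary contains at most the fraction $1-\exp(-1)$ of the volume. By Lemma 3.2(i), this applies to each operation (b).

The same lemma shows that the final $K$ contains the ball in $W$ of radius $r/4$ about $P_Wx^*$. Hence it contains a cube with side $r/(2\sqrt k)$. So operation (b) occurs at most $3p\ln(8\sqrt pR/r)$ times.

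(c) Let $e_1,\dots,e_t$ be the orthonormal vectors successively added to $X$. Then $t\le\min\{n,T\}$, and operation (c) occurs at most $t$ times.

Let $V'$ be spanned by $V$, by the vectors $e_s$ with $s\le p+1$, and by the vectors $e_s$ added in operation (a). Then $\dim V'\le3p+1$. For these indices, (3.1) holds with $x_s=d_s=0$.

Every other $e_s$ equals $e/\|e\|$ in an iteration to which Lemma 3.2(ii) applies. Take $x_s=x/\|e\|$ and $d_s=-\nu z/\|e\|$. Since $\|y\|\le2R\sqrt T$, we have $\|x\|\le5\sqrt TR$. So (3.1) holds with $B=40\sqrt T(R/r)^2$, and Lemma 3.1 gives
$$t\gamma\le2+(3p+1)\ln\big(200\kappa^3T^4(R/r)^2\big).$$

Adding the three counts, we obtain
$$T=O\Big(m\ln\frac{mR}r+\min\Big\{n,\ \frac m\gamma\ln\frac{\kappa TR}r\Big\}\Big).$$
Since $1/\gamma\le\sqrt\kappa$, this implies $\ln T=O(\ln(m\kappa R/r))$. Substituting this estimate on the right proves (3.6). □

The proofs remain valid if each evaluated gradient is multiplied by an arbitrary positive number, so directions suffice. Function values are needed only to select the best evaluated point. If bounds for $m$ and $\Lambda$ are known, (3.6) also supplies a stopping rule.

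## 4. THE LOWER BOUND

In this section a method is deterministic. It knows $m$, $\Lambda$, $R$, $r$ and $C$, and it receives $F(x)$, $g(x)$, $\sigma(x)$ and $\tau(x)$ at each evaluated point. We take $y=C^Tx$ to be the first $m$ coordinates of $x$, and we fix $\lambda_0\in\Lambda$. By rescaling $x$, only the ratio $R/r$ matters.

We say that *$N$ evaluations do not suffice* if, for every method, some convex $C^\infty$ function satisfying the assumptions of Theorem 3.1 has no $r$-solution among the first $N$ evaluated points.

We use resisting oracles in the manner of Nemirovsky and Yudin [15], with a local smoothing as in [9]. For $\eta>0$ put
$$S_\eta(s_0,\dots,s_k)=\mathbb E\max_i(s_i+\chi_i),$$
where the $\chi_i$ are independent and have a smooth even density supported in $[-\eta,\eta]$. The function $S_\eta$ is smooth, convex, nondecreasing and 1-Lipschitz in the maximum norm. It satisfies $\max s_i\le S_\eta\le\max s_i+\eta$. Arguments lying more than $2\eta$ below the maximum can be omitted without changing $S_\eta$ locally.

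The first lemma is a smooth form of the classical bound of [15]. Nested cubes with the same kind of guarding terms are used in [17]. We include the proof for completeness.

**Lemma 4.1.** If $l\ge1$ is an integer and $R/r\ge3\sqrt m\,32^l$, then $ml$ evaluations do not suffice.

**Proof.** Put $\delta_j=32^{-j}$, $\eta=\delta_l^2/m$, $c_0=0$ and $R=3\sqrt m$. Then $r\le\delta_l$. Divide the evaluations into levels $j=0,\dots,l-1$, each of length $m$.

At the start of level $j$, introduce the affine functions
$$\delta_j\big(\pm(y_k-c_{j,k})-3\delta_j\big),\qquad k=1,\dots,m.$$
At the $i$-th point of the level, choose a coordinate $k$, not yet used in this level, which maximizes $|y_k-c_{j,k}|$. Let $\epsilon=\pm1$ be the sign of this difference. Introduce the affine function
$$\delta_j\big(\epsilon(y_k-c_{j,k})+\delta_j\big)-3i\eta,$$
and set $c_{j+1,k}=c_{j,k}-2\epsilon\delta_j$.

Let $\psi(y)$ be $S_\eta$ of all these functions and of the constant 0. Put
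$$F(x)=\psi(y)+\tfrac12\big(\|x\|^2-\|y\|^2\big).$$
This convex function has the form (1.1) with $q=\lambda_0\|x\|^2/2$.

At the current point let $d=\|y-c_j\|_\infty$. The function just introduced is at least $\delta_j^2/2$, and the later functions of the same level are at least $3\eta$ below it. The maximum of the functions introduced so far is at least
$$\max\{\delta_j^2/2,\ \delta_j(d-3\delta_j)\}\ge\delta_j(d+3\delta_j)/13 .$$
All functions of later levels are at most $\delta_j(d+3\delta_j)/32$. The difference exceeds $2\eta$. Thus the answers do not depend on later choices, and $F>r^2/2$ at all evaluated points.

If $\|y-c_l\|\le\delta_l$, then $\|y-c_{j+1}\|_\infty\le\delta_j/8$, so every function of level $j$ is less than $-\delta_j^2/2$. Hence $\psi(y)=0=\min\psi$ on this ball. The point $x^*=(c_l,0)$ is a minimizer of norm at most $R$, and $F\le r^2/2$ within distance $r$ of it. □

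The next construction forces a method to solve about $m/2$ linear systems accurately. A determinant combines them into one scalar polynomial, to which (1.4) applies. Determinants serve a related purpose in the lower bounds of [18].

**Lemma 4.2.** Let $R/r\ge(2m\kappa)^{10}$ and $1\le N\le\frac m{40\gamma}\ln\frac Rr$. Suppose that either $n\ge m\kappa^2(N+1)+N$, or $\Lambda$ is an interval and $n\ge2N+2m$. Then $N$ evaluations do not suffice.

**Proof.** Put
$$k=\lceil m/2\rceil,\qquad\eta=\frac1{16k^{3/2}},\qquad\theta=\frac{\gamma N}k,\qquad M=128m^2\kappa^2e^{2\theta}.$$

(a) *The quadratic function.* Take $N+1$ Chebyshev nodes in each of the at most $\kappa^2$ components of $\Lambda$. Let $H$ be the space of $\mathbb R^m$-valued functions on the nodes, with the mean square norm. Identify $\mathbb R^m$ with the constant functions. By the discrete orthogonality of Chebyshev polynomials, every vector polynomial $\mathbf p$ of degree at most $N$ satisfies

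$$\max_\Lambda\|\mathbf p(\lambda)\|^2\le2(N+1)\kappa^2\|\mathbf p\|_H^2\le4N\kappa^2\|\mathbf p\|_H^2. \tag{4.1}$$

Let $A$ be multiplication by $\lambda$ on $H$, and let $\omega\in[1/\kappa,1]$ be the mean of $1/\lambda$ over the nodes.

We maintain a subspace $X\subset H$ and an isometry $\Theta:X\to\mathbb R^n$. Initially $X=\mathbb R^m$ is mapped onto the first $m$ coordinates. Write an evaluated point as $x=\Theta\xi+\zeta$, with $\xi\in X$ and $\zeta\perp\Theta X$. Add $A\xi$ to $X$, and extend $\Theta$ so that its range remains orthogonal to all the vectors $\zeta$ met so far.

After $N$ evaluations, enlarge $X$ to $H$ in the first case of the lemma, and by $A^{-1}\mathbb R^m$ in the second. Extend $\Theta$ in the same way. The assumptions on $n$ leave room for all these extensions. Define
$$q(\Theta\xi+\zeta)=\tfrac12\langle\xi,A\xi\rangle+\tfrac12\lambda_0\|\zeta\|^2,\qquad\xi\in X,\quad\zeta\perp\Theta X .$$
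In both cases the spectrum of the Hessian lies in $\Lambda$. At each evaluated point, the value of $q$ and its gradient $\Theta A\xi+\lambda_0\zeta$ are determined at the time of evaluation.

The vector $y$ is the mean of $\xi$. With $\varrho=A\xi-y/\omega$ we have
$$2q(x)-\|y\|^2/\omega=\langle\varrho,A^{-1}\varrho\rangle+\lambda_0\|\zeta\|^2\ge0 .$$
Define the quadratic form $Q(x)=M^2\big(2q(x)-\|y\|^2/\omega\big)+\|y\|^2$. It satisfies

$$\|y\|^2\le Q(x),\qquad\|x\|^2/\kappa\le Q(x)\le4M^2\kappa\|x\|^2,\qquad\|\varrho\|_H^2\le\kappa Q(x)/M^2. \tag{4.2}$$

(b) *Few independent points have small $Q$.* Maintain a subspace $Y\subset\mathbb R^m$, initially $\{0\}$. Call an evaluated point *new* if $Q(x)\le16$ and $\operatorname{dist}(y,Y)>\eta$. In this case add $y$ to $Y$. We claim that there are fewer than $k$ new points.

Suppose that the $k$-th new point occurs at evaluation $t\le N$. At evaluation $i\le t$ we have $\xi_i=c_i+\sum_{j<i}\alpha_{ji}\varrho_j$ for some $c_i\in\mathbb R^m$ and some numbers $\alpha_{ji}$. Hence $\varrho_i$ is the restriction to the nodes of the vector polynomial
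$$\mathbf p_i(\lambda)=\lambda c_i-y_i/\omega+\lambda\sum_{j<i}\alpha_{ji}\mathbf p_j(\lambda),$$
which has degree at most $i$.

The matrix with columns $\mathbf p_i$ equals $\mathcal Y(\lambda)(I-\lambda\mathcal A)^{-1}$. Here $\mathcal A=(\alpha_{ji})$ is strictly upper triangular of order $t$, and $\mathcal Y(\lambda)$ has the columns $\lambda c_i-y_i/\omega$. Let the $t\times k$ matrix $\mathcal S$ select the new points, and let the columns of $\mathcal O$ be an orthonormal basis of $Y$. Since $\det(I-\lambda\mathcal A)=1$,
$$\pi(\lambda):=\det\big(\mathcal O^T\mathcal Y(\lambda)(I-\lambda\mathcal A)^{-1}\mathcal S\big)=\pm\det\begin{pmatrix}I-\lambda\mathcal A&\mathcal S\\ \mathcal O^T\mathcal Y(\lambda)&0\end{pmatrix}.$$
Only the first $t$ columns on the right depend on $\lambda$, and they are affine. So $\deg\pi\le N$.

The definition of new points gives $|\pi(0)|>\eta^k$. Hadamard's inequality, (4.1) and (4.2) give $\max_\Lambda|\pi|\le(8\kappa^{3/2}\sqrt N/M)^k$. By (1.4),
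$$\eta M<8\kappa^{3/2}\sqrt N\,e^\theta .$$
But $N=k\theta/\gamma\le k\sqrt\kappa\,e^{2\theta}$. Hence $M<128k^2\kappa^{7/4}e^{2\theta}$, a contradiction.

(c) *The outer function.* Choose a unit vector $a_1\in\mathbb R^m$. When the $j$-th new point appears, choose a unit vector $a_{j+1}$ orthogonal to the enlarged $Y$ and to $a_1,\dots,a_j$. At the end, complete the list to $a_1,\dots,a_k$ in the same way. This is possible because $2(k-1)<m$. Put
$$s_i=a_i^Ty-5i\eta,\qquad F(x)=S_\eta\big(Q(x)-5,s_1,\dots,s_k\big)+\eta Q(x).$$
This function is smooth and strongly convex, and it has the form (1.1) with $\sigma\ge2M^2\eta$.

If $Q>16$ at an evaluated point, then $Q-5>\|y\|+1$. All the $s_i$ can be omitted there, and $F>0$.

If $Q\le16$, let $j<k$ be the number of new points up to and including this one. Then $|a_i^Ty|\le\eta$ for all $i\ge j+1$. So $s_i\le s_{j+1}-3\eta$ for $i>j+1$, and these $s_i$ can be omitted. Moreover, $F\ge s_{j+1}\ge-6k\eta$.

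Thus all answers, including $\sigma$ and $\tau$, are independent of later choices, and at all evaluated points

$$F\ge-\frac3{8\sqrt k}. \tag{4.3}$$

(d) *The minimizer.* For $y=-(a_1+\dots+a_k)/\sqrt k$ and $x=\Theta A^{-1}y/\omega$, we have $Q(x)=1$ and
$$F(x)\le-\frac1{\sqrt k}+2\eta\le-\frac7{8\sqrt k}.$$
Hence the minimizer has $Q(x^*)\le5$, and by (4.2) we may take $R=3\sqrt\kappa$.

The assumptions give $e^{2\theta}\le(R/r)^{1/10}$, so
$$120M\kappa\sqrt m\le(2m\kappa)^9e^{2\theta}\le R/r .$$
Therefore $\delta:=2M\sqrt\kappa\,r\le1/(20\sqrt k)$. Within distance $r$ of $x^*$, the norm $\sqrt Q$ and each $s_i$ increase by at most $\delta$. So $Q$ increases by at most $5\delta$, and $F$ by at most $6\delta<1/(2\sqrt k)$. By (4.3), no evaluated point is an $r$-solution. □

**Theorem 4.1.** Let $m\le n$ and $R/r\ge(2m\kappa)^{10}$. Suppose that $\Lambda$ is an interval, or that $n$ is sufficiently large in terms of $m$, $\kappa$ and $R/r$. Then the worst-case number of evaluations of the best deterministic method, on the class of Theorem 3.1, is given by (1.5). The lower bound holds for convex $C^\infty$ functions, even when $C$, $F$, $\sigma$ and $\tau$ are supplied.

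**Proof.** Since $3\sqrt m\le(R/r)^{1/5}$, Lemma 4.1 applies with some $l\ge\frac19\ln(R/r)$. This gives the first term of (1.5), and also the second term if $n<4m$.

If $n\ge4m$, let $N$ be the integer part of $\min\{n/4,\ \frac m{40\gamma}\ln\frac Rr\}$. By Lemma 4.2, or trivially if $N=0$, at least $N+1$ evaluations are needed. This gives the second term.

The upper bound is Theorem 3.1, because $\ln(m\kappa R/r)\le2\ln(R/r)$. □

## 5. OUTLYING EIGENVALUES AND CONIC FUNCTIONS

The representation (1.1) is not unique. Algorithm 3.1 does not use it, so (3.6) holds for all representations at once.

**Corollary 5.1.** If all but $j$ eigenvalues of $G$ lie in $\Lambda$, then Theorem 3.1 holds with $m+j$ in place of $m$, whatever the remaining eigenvalues are. In particular, it holds for $\Lambda=[1,\kappa]$ if $\|x\|^2\le x^TGx\le\kappa\|x\|^2$ is assumed only for $C^Tx=0$.

**Proof.** Replace the exceptional eigenvalues $\lambda_i$ by some $\lambda_0\in\Lambda$. Append their unit eigenvectors $v_i$ to $C$, and absorb $\frac12\sum(\lambda_i-\lambda_0)(v_i^Tx)^2$ into $\varphi$. In the second statement, interlacing gives $j\le2m$. □

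Conic functions are defined only on a half-space. They are covered by the following extension.

**Corollary 5.2.** Let $F$ be defined and satisfy the assumptions of Theorem 3.1 on an open convex set $\Omega=\{x:C^Tx\in\Omega_0\}$, which contains the closed balls of radius $r$ about $0$ and $x^*$. Suppose that an evaluation at $x\notin\Omega$ reports this fact and returns $u\ne0$ such that $u^T(x'-x)\le0$ for all $x'\in\Omega$. Then the bound (3.6) is attained by a modification of Algorithm 3.1.

**Proof.** The set $\Omega$ is invariant under translations in $U^\perp$, so $u\in U\subset V$. Evaluate at $x\pm v$ before making the requests in (3.4). If both points lie in $\Omega$, proceed as before. All auxiliary points and midpoints lie in $\Omega$ by convexity.

Otherwise take the returned vector $u$. If $u\notin W$, carry out operation (a) with it. If $u\in W$, carry out operation (b) with $w=u$. In the latter case, $u^T(x\pm v-x^*)\ge r\|u\|$ for the sign in question, and $u\perp z$. Hence $u^T(y-x^*)\ge r\|u\|/2$. All three counts in the proof of Theorem 3.1 remain valid. □

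For example, let $q$ be a positive strictly convex quadratic and $l$ an affine function. The conic function $q/l^2$ is pseudoconvex on $\{l>0\}$. Under the assumptions of Corollary 5.2, an $r$-solution is found with $O(\sqrt\kappa\ln(\kappa R/r))$ evaluations, whatever the dimension.

The method tests linear dependence exactly, and its constants have not been optimized. We make no claim about rounding errors or arithmetic cost, and the lower bound is proved only for deterministic methods.
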